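# The Price of Covering

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy covering can use quadratically fewer weak hypotheses than AdaBoost. We ask whether this saving extends beyond one-sided hypotheses when the final hypothesis may be an arbitrary function of the weak ones.

We first consider $r$-of-$k$ threshold functions over $N$ variables. InfoBoost reaches error $\varepsilon$ with $O(rk\log\frac1\varepsilon)$ variables. We prove that every polynomial time algorithm must select $\Omega(rk\log\frac1\varepsilon)$ variables, whatever predictor is then built on them. This assumes a standard hardness hypothesis for Clique. It holds for $r_0\le r\le\frac{k+1}2$ and $\frac1N\le\varepsilon\le\frac13$, where $r_0$ and the hidden constant depend on the exponent of the running time.

We then consider an unknown pool of weak hypotheses, any $s$ of which cut the domain into at most $(4s)^d$ cells. For fixed $d\ge3$, small edge $\gamma$ and $m\ge\gamma^{-2}$ examples, we show unconditionally that the optimal number of iterations for expected error $\frac1{10}$ is $\gamma^{-1}+\gamma^{-2}m^{-1/d}$, up to a logarithmic factor. So the covering rate costs about $\gamma^{-d}$ examples. The upper bound comes from a new algorithm that mixes covering steps with boosting steps.

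## 1 Introduction

A boosting algorithm is given $m$ examples with labels $\pm1$. In each iteration it sends a distribution on the examples to a weak learner, and receives a hypothesis with *edge* at least $\gamma$, that is, weighted error at most $\frac12-\frac\gamma2$. AdaBoost [FS97] fits the examples after $O(\gamma^{-2}\log m)$ iterations, and the exponent of $\gamma$ is optimal in general [Fre95].

Hatano and Warmuth [HW03] asked whether boosting can match greedy covering, which needs only $O(\gamma^{-1}\log m)$ iterations for one-sided hypotheses. They showed that Aslam's InfoBoost [Asl00] does so in that case. They closed by asking whether their variant of it is useful for feature selection.

On the training sample, one-sidedness is not needed at all. One can cover the *pairs* of oppositely labeled examples, where a hypothesis covers the pairs that it separates [AD94, AGHM23]. After $O(\gamma^{-1}\log m)$ iterations every pair is separated, so some function of the chosen hypotheses is consistent. For a majority of $k$ variables this selects $O(k\log m)$ variables, compared with $O(k^2\log m)$ for AdaBoost. Lower bounds for weighted votes say nothing about such methods. The question is whether their saving carries over to new examples, and we answer it in two settings.

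Our first result concerns time. An *$r$-of-$k$ function* is $+1$ iff at least $r$ of its $k$ relevant variables are $+1$. These functions range from disjunctions to majorities, and InfoBoost learns them to error $\varepsilon$ with $O(rk\log\frac1\varepsilon)$ variables [HW04]. Under the Clique Hypothesis of Section 3, and for $r_0\le r\le\frac{k+1}2$ and $\frac1N\le\varepsilon\le\frac13$, no polynomial time algorithm improves on this by more than a constant factor (Theorem 5). The factor and $r_0$ depend on the degree of the polynomial. The algorithm only has to name the variables, and it is credited with the best predictor that can be built on them. For these targets, InfoBoost is therefore a worst-case optimal feature selector.

To our knowledge, the only hardness previously available for these targets was the logarithmic factor inherited from set cover [Fei98]. Long [Lon02] studied algorithms for finding small majority votes. Larger gaps are known for linear systems and halfspaces with unrestricted weights [AK98] and for parities [Hir22], and there are conditional lower bounds for sparse regression [FKT15, LMW26]. These results do not determine the rate for majorities.

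Our second result concerns examples. Alon, Gonen, Hazan and Moran [AGHM23] proved that pair covering generalizes when the pool has dual VC dimension $d^*$. Their analysis needs about $\gamma^{-d^*}$ examples, a bound they regard as pessimistic. We show that an exponent linear in $d^*$ is necessary for every booster that, like theirs, does not know the pool. More precisely, suppose that any $s$ hypotheses form at most $(4s)^d$ cells. For fixed $d\ge3$, small $\gamma$, expected error $\frac1{10}$ and $m\ge\gamma^{-2}$, the optimal number of iterations is

$$\frac1\gamma+\frac1{\gamma^2m^{1/d}}$$

up to a factor $O(\log\frac1\gamma)$ (Theorem 8). A different way around the quadratic bound, which assumes closure of the target class under XOR, is given in [PT26].

## 2 Balanced distributions and the factor $Z$

For two distributions $P$ and $Q$ let $Z(P,Q)=\sum_\omega\sqrt{P(\omega)Q(\omega)}$, with an integral in the case of densities. We use three standard facts.

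**(Z1)** $Z$ is multiplicative over independent coordinates.

**(Z2)** Applying the same, possibly randomized, map to both distributions does not decrease $Z$.

**(Z3)** Suppose a uniformly random label determines whether an observation is drawn from $P$ or from $Q$. Then the error $e\le\frac12$ of the best predictor of the label satisfies $4e(1-e)\ge Z(P,Q)^2$.

The last fact is the Cauchy–Schwarz inequality for $\sum\sqrt{\min(P,Q)\max(P,Q)}$.

Call a distribution on the examples *balanced* if both labels have weight $\frac12$. Suppose that under such a distribution, a hypothesis is $+1$ on a fraction $p$ of the positive weight and a fraction $q$ of the negative weight. The normalization factor of InfoBoost is then

$$Z(p,q)=\sqrt{pq}+\sqrt{(1-p)(1-q)}.$$

The updated distribution is again balanced, and the product of the factors bounds the training error [Asl00, HW03]. One initial step with the constant hypothesis balances the first distribution. The following bound is essentially that of Hatano and Watanabe [HW04].

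**Proposition 1.** *On examples labeled by an $r$-of-$k$ function, let InfoBoost always choose the variable with the smallest factor. After $T$ such choices its training error is at most $e^{-T/(8rk)}$.*

*Proof.* The averages of $p$ and $q$ over the relevant variables satisfy $\bar p\ge\frac rk$ and $\bar q\le\frac{r-1}k$. Since $Z$ is concave, some variable has factor at most

$$Z(\bar p,\bar q)\le1-\tfrac12\big(\sqrt{\bar p}-\sqrt{\bar q}\big)^2\le1-\frac1{8rk}.\qquad\square$$

The final hypothesis is a threshold function, so a sample of polynomial size gives true error $\varepsilon$ with $O(rk\log\frac1\varepsilon)$ variables. Both of our lower bounds show that the same quantity $Z$ stays large.

## 3 Lower bounds for selecting features of $r$-of-$k$ functions

Fix $r$, $k$ and an error $\varepsilon=\varepsilon(N)$. A *selector of size $T=T(N)$* is a randomized algorithm that draws independent examples from an arbitrary distribution on $\{\pm1\}^N$, labeled by an unknown $r$-of-$k$ function. With probability at least $\frac23$, it must output at most $T$ variables such that some function of them has error at most $\varepsilon$.

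**Clique Hypothesis:** For every $c$ there is a $B$ such that no bounded-error randomized algorithm decides in time $O(n^c)$ whether an $n$-vertex graph has a clique of size $B$.

This follows from the randomized Exponential Time Hypothesis (see [CHKX06]).

We first turn a graph into a linear system that has a sparse solution if there is a clique, and no sparse approximate solution otherwise. We then add a random combination of the equations to the label. This noise cancels on the solution. If there is no clique, it hides the label from every small set of variables. Hiding a label in this way is in the spirit of Hirahara's use of secret sharing [Hir22].

Fix $B\ge2$ and a graph on $[n]$ without loops. Set

$$\eta=\frac1{28B^2},\qquad H=\frac{4B}\eta,\qquad M=\lceil n^{1/B}\rceil .$$

Choose independent, uniformly random functions $\varphi_1,\dots,\varphi_H:[n]\to[M]$. They form a lossless expander by the usual argument.

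**Proposition 2.** *With probability $1-o(1)$ as $n\to\infty$, every $U\subseteq[n]$ with $|U|\le\sqrt M$ satisfies*

$$\frac1H\sum_{b=1}^H|\varphi_b(U)|\ge(1-\eta)|U|.\tag{1}$$

*Proof.* Let $|U|=s$, and reveal the $Hs$ values one at a time. Each repeats an earlier value of the same function with conditional probability at most $M^{-1/2}$. If (1) fails, there are at least $4Bs$ repeats. This has probability at most $2^{Hs}M^{-2Bs}\le(2^H/n^2)^s$. Summing over $U$ gives at most $\sum_{s\ge1}(2^H/n)^s=o(1)$. $\square$

**The linear system.** There is one *table* for each $I\subseteq[B]$ with $|I|\le2$ and each vector of seeds $a\in[H]^{[B]\setminus I}$. Its *entries* are the tuples $e=(e_1,\dots,e_B)$ with $e_i\in[n]$ for $i\in I$ and $e_i\in[M]$ for $i\notin I$. When $I=\{i,j\}$, we keep only the tuples in which $e_ie_j$ is an edge.

For each $i\in I$ and $b\in[H]$, the table $(I,a)$ has a *link* to the child table $(I\setminus\{i\},a')$, where $a'$ extends $a$ by $a'_i=b$. The link maps an entry $e$ to the entry obtained by replacing $e_i$ with $\varphi_b(e_i)$.

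There is a real unknown for every entry of every table. For every link and every entry $f$ of its child table, we impose the equation

$$\sum_{e\mapsto f}w_e-w_f=0 .$$

Write this system as $Aw=0$, and let $G$ be the number of tables. The number $G$ depends only on $B$. Since $M^B\le2^Bn$, the matrix $A$ has $O(n^3)$ rows and columns for fixed $B$. Every column has between $1$ and $\Delta:=2H+B$ nonzero coefficients, all of them $\pm1$. Put $K=14B^2H^B$.

The next proof uses the fact that expanders nearly preserve the $1$-norm of sparse vectors, as in [BGI+08].

**Proposition 3.** *If the graph has a $B$-clique, then some $G$ columns of $A$ sum to zero. If it has none and (1) holds, then every real vector $w$ with at most $\sqrt M$ nonzero coordinates satisfies*

$$\|w\|_1\le K\|Aw\|_1 .$$

*Proof.* Given a clique $(u_1,\dots,u_B)$, choose in the table $(I,a)$ the entry with $e_i=u_i$ for $i\in I$ and $e_i=\varphi_{a_i}(u_i)$ otherwise. Every link maps the chosen entry to the chosen entry. This proves the first claim.

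For the second claim, fix a full seed vector $a\in[H]^B$. By restriction it determines one table for each $I$, together with the links between these tables. The *tag* of an entry is the element of $[M]^B$ obtained by applying $\varphi_{a_i}$ to each coordinate $i\in I$. These links preserve tags.

Fix a tag $\tau$ as well. Among the entries of table $I$ with this tag, designate one with the largest $|w_e|$ as the *top entry*. Let $\mu_I$ be its absolute weight, and let $\kappa_I$ be the sum of the absolute weights of the others. Both are zero if there is no such entry. Let $E$ be $\sum_I\kappa_I$ plus the absolute residuals of all equations of these links whose child entry has tag $\tau$.

Consider a link from $I$ to $I'$. The equation at the top entry of $I'$ gives $\mu_{I'}\le\mu_I+E$. The equation at the image of the top entry of $I$ shows that this image has absolute weight at least $\mu_I-E$. Hence $|\mu_I-\mu_{I'}|\le E$.

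Suppose that $\mu_\emptyset>4E$. Then $\mu_{\{i,j\}}>2E$ for every pair $i\ne j$. The image in table $\{i\}$ of the top entry of $\{i,j\}$ therefore has absolute weight greater than $E\ge\kappa_{\{i\}}$, so it is the top entry of table $\{i\}$. Let $u_i$ be the $i$-th coordinate of that entry. The top entry of $\{i,j\}$ then contains both $u_i$ and $u_j$, so $u_iu_j$ is an edge. This gives a clique, which is a contradiction.

Thus $\mu_\emptyset\le4E$, and $\mu_I+\kappa_I\le7E$ for each of the at most $B^2$ sets $I$. Let $W(a)$ be the total absolute weight of the tables determined by $a$. Summing over $I$ and $\tau$ gives

$$W(a)\le7B^2\Big(\sum_\tau\sum_I\kappa_I+\|Aw\|_1\Big).\tag{2}$$

We now average over uniformly random $a$. Fix $I$ and the seeds outside $I$, which fixes the table. Let $S$ be a set of at most $\sqrt M$ of its entries, and let $i\in I$. Group the tuples of $S$ by their coordinates other than $i$, and apply (1) to each group. Hashing coordinate $i$ then leaves at least $(1-\eta)|S|$ distinct tuples in expectation. If $|I|=2$, repeat this with the other coordinate. So $S$ has at least $(1-2\eta)|S|$ distinct tags in expectation.

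Apply this to $S_t=\{e:|w_e|>t\}$ for $t>0$. We obtain

$$\mathbb E\sum_\tau\mu_I=\int_0^\infty\mathbb E\,|\mathrm{tags}(S_t)|\,dt\ \ge\ (1-2\eta)\sum_e|w_e| .$$

It follows that $\mathbb E\sum_\tau\sum_I\kappa_I\le2\eta\,\mathbb EW(a)$. Since $14B^2\eta=\frac12$, inequality (2) gives $\mathbb EW(a)\le14B^2\|Aw\|_1$. Every table is determined by some $a$, so $\|w\|_1\le H^B\,\mathbb EW(a)\le K\|Aw\|_1$. $\square$

Call a set $J$ of columns *masked* if there is a real vector $z$ with

$$\|z\|_\infty\le K\qquad\text{and}\qquad(A^\top z)_j=1\ \text{ for all }j\in J.\tag{3}$$

This can be tested by linear programming.

In the second case of Proposition 3, **every set $J$ of at most $\sqrt M$ columns is masked**. Indeed, for $w$ supported on $J$, the linear functional $Aw\mapsto\sum_jw_j$ is well defined and has norm at most $K$ with respect to $\|\cdot\|_1$. By the Hahn–Banach theorem it is the inner product with some $z$ satisfying $\|z\|_\infty\le K$. Taking unit vectors for $w$ gives (3).

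**The examples.** Let $r\ge r_0:=8G\Delta K$ and $k\ge2r-1$. Define

$$q=\Big\lfloor\frac{r-1}G\Big\rfloor,\qquad R=\frac{q-1}\Delta,\qquad\ell=\Big\lfloor\frac k{2r-1}\Big\rfloor,\qquad\delta=\frac1{320K^2G^2\Delta^3}.$$

Then $R\ge\frac r{2G\Delta}\ge4K$ and $\ell\ge\frac k{4r}$.

The variables form $\ell$ blocks, and each block has $2q$ variables for every column of $A$. We add $r-Gq$ variables that are always $+1$ and $k$ variables that are always $-1$. An example is drawn as follows.

1. Choose the label $y\in\{\pm1\}$ and one *active* block, uniformly and independently.
2. For each row $i$ of $A$, independently draw $g_i$ with density $\psi^2$, where $\psi(t)=R^{-1/2}\cos\frac{\pi t}{2R}$ on $[-R,R]$ and $\psi=0$ elsewhere.
3. For each column $j$, put $V_j=y+(A^\top g)_j$, and let $[V_j]$ be the nearest integer. Note that $|V_j|\le1+\Delta R=q$.
4. In the active block, set the first $q+[V_j]$ variables of column $j$ to $+1$. Set all other variables in all blocks to $-1$.

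**Proposition 4.** *If the graph has a $B$-clique, then these examples are labeled by an $r$-of-$k$ function. For any graph, consider at most $T$ variables whose columns form a masked set. The best predictor based on them has an error $e$ with*

$$4e(1-e)\ge\exp\Big(-\frac T{\delta rk}\Big).$$

*Proof.* Let $S$ be a set of $G$ columns that sum to zero. Declare relevant their variables in all blocks, together with the $r-Gq$ variables that are always $+1$. These are at most $\ell(Gq+r)\le k$ variables, and we complete them to exactly $k$ with variables that are always $-1$. The number of relevant variables equal to $+1$ is

$$r+\sum_{j\in S}[V_j].$$

We have $\sum_{j\in S}V_j=Gy$, and rounding changes this sum by at most $G/2$. So the number is at least $r$ iff $y=+1$.

For the second claim, condition on the active block. Let $J$ be the set of columns of the selected variables in that block. Take $z$ as in (3), and set it to zero on the rows that do not meet $J$. At most $\Delta|J|$ nonzero coordinates remain. For $j\in J$,

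$$V_j=\begin{cases}-1+(A^\top g)_j&\text{if }y=-1,\\-1+(A^\top(g+2z))_j&\text{if }y=+1.\end{cases}$$

By (Z2), the factor $Z$ of the selected variables under the two labels is at least that of $g$ and $g+2z$. A single coordinate contributes

$$1-\tfrac12\|\psi-\psi(\cdot-2z_i)\|_2^2\ \ge\ 1-2z_i^2\|\psi'\|_2^2\ \ge\ 1-\frac{\pi^2K^2}{2R^2}\ \ge\ e^{-10K^2/R^2}.$$

By (Z1), the conditional factor is at least $\exp(-10K^2\Delta|J|/R^2)$.

Revealing the active block can only help the predictor. The factor $Z$ is then the average of the conditional factors. The average of $|J|$ over the blocks is at most $T/\ell$, so convexity gives

$$Z^2\ge\exp\Big(-\frac{20K^2\Delta T}{\ell R^2}\Big)\ge\exp\Big(-\frac T{\delta rk}\Big).$$

Now apply (Z3). $\square$

**Theorem 5.** *Assume the Clique Hypothesis. For every $c$ there are $\delta>0$ and $r_0$ such that the following holds. Let $r\ge r_0$, $k\ge2r-1$ and $\frac1N\le\varepsilon(N)<\frac12$. Then no selector for $r$-of-$k$ functions runs in time $O(N^c)$ and, for all large $N$, has size*

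$$T<\delta\,rk\ln\frac1{4\varepsilon(1-\varepsilon)}.$$

*This holds even if the constant in the running time depends arbitrarily on $r$ and $k$.*

*Proof.* Take any $B\ge2$, with $r_0$ and $\delta$ as defined above, and suppose that such a selector exists for some admissible $r$, $k$ and $\varepsilon$. Given a graph, draw the hash functions and build $A$. Run the selector on the examples described above, stopping it at its time bound. Here $n\le N=O(n^3)$. Answer "clique" iff it returns at most $\sqrt M$ variables and their set of columns is not masked.

If there is no clique, then with probability $1-o(1)$ all such sets are masked, and the answer is correct.

If there is a clique, the examples are labeled by an $r$-of-$k$ function. With probability at least $\frac23$, the selector returns at most $T$ variables that admit error $\varepsilon$. For large $n$ we have $T\le\delta rk\ln N\le\sqrt M$. If their columns were masked, Proposition 4 would give $4e(1-e)>4\varepsilon(1-\varepsilon)$, and hence $e>\varepsilon$. So the answer is "clique".

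Each $V_j$ has a bounded density. Sampling $g$ with $O(\log n)$ bits of precision therefore reproduces all of the polynomially many examples with probability $1-o(1)$. Repetition gives a bounded-error algorithm for $B$-Clique. Its running time, including the linear program, is $O(n^{c'})$, where $c'$ depends on $c$ but not on $B$. Choosing the $B$ that the Clique Hypothesis provides for $c'$ gives a contradiction. $\square$

For $\varepsilon\le\frac13$ the logarithm in Theorem 5 is at least $\frac1{10}\ln\frac1\varepsilon$, so the theorem matches Proposition 1 up to a constant factor. The case $k=2r-1$ is the majority function. Under the same hypothesis, no polynomial time algorithm can then find $o(k^2)$ variables that admit error $0.49$, although $k$ variables admit error zero.

## 4 CellBoost for pools with few cells

We now drop the limit on time and limit the number of examples. A list of hypotheses partitions the domain into *cells*, the maximal sets on which all of them are constant. Let $\pi(s)$ be the largest number of cells formed by at most $s$ hypotheses of the pool $\mathcal H$. The *dual VC dimension* is the largest $s$ with $\pi(s)=2^s$.

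We say that $\mathcal H$ has *cell exponent* $d$ if $\pi(s)\le(4s)^d$ for all $s\ge1$. By Sauer's lemma, this holds whenever the dual VC dimension is at most $d$.

InfoBoost maintains one bias and keeps the whole sample balanced. Our algorithm, *CellBoost*, does this separately in each cell of a partition. It maintains a list of hypotheses that defines the partition, initially empty, and a linear combination $F$, initially zero. Example $i$ has weight $e^{-y_iF(x_i)}/m$. Let $P_C$ and $Q_C$ be the weights of the positive and negative examples in cell $C$, and put

$$Z_C=2\sqrt{P_CQ_C},\qquad\Phi=\sum_CZ_C^{1+\beta}.$$

For $\beta=0$ this is the potential of [KM99, SS99]. For $\beta=1$ and $F=0$ it is proportional to the number of uncovered pairs, the potential of [AGHM23].

The algorithm takes a list size $s\ge1$, a target error $\varepsilon\in(0,1)$, the edge $\gamma$, and a number $\lambda\ge\max\{\ln\frac1\varepsilon,\ln\pi(s)\}$. It sets

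$$L=\ln\frac1\varepsilon,\qquad\beta=\frac L\lambda,\qquad\theta=\frac{3\lambda}s .$$

A *random pair* is drawn by choosing a cell $C$ with probability $Z_C^{1+\beta}/\Phi$, and then independently a positive and a negative example of $C$ in proportion to their weights.

**CellBoost:** While $\Phi>\varepsilon^3$, give the weak learner the distribution of a uniformly chosen member of a random pair. Let $h$ be its answer, and let $\sigma$ be the probability that $h$ separates a random pair.

- *Covering step:* If $\sigma\ge\theta$, append $h$ to the list.
- *Boosting step:* Otherwise add $\alpha h$ to $F$, where $\alpha=\frac\gamma{4\theta}$.

On cell $C$ the final hypothesis is the sign of $F(x)+\frac12\ln\frac{P_C}{Q_C}$. If $C$ contains only one label, we use a finite bias large enough to classify its examples correctly. If it contains no example, the bias is zero. The boosting step is a RankBoost step [FISS03] on the pairs inside cells.

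**Theorem 6.** *If every weak hypothesis has edge at least $\gamma$, then CellBoost makes at most $s$ covering steps and stops after at most*

$$s+\frac{72\lambda L}{s\gamma^2}$$

*iterations. Its training error is at most $\varepsilon$.*

*Proof.* Let $u$ be the probability that $h$ classifies both members of a random pair correctly, and $v$ the probability that it misclassifies both. Then $\sigma=u+v$, and the edge is $u-v\ge\gamma$. A subscript $C$ denotes conditioning on the cell.

Consider a covering step. Suppose $h=+1$ on fractions $a$ and $b$ of the positive and negative weight of $C$. Put $\xi=\sqrt{ab}$ and $\zeta=\sqrt{(1-a)(1-b)}$, so that $\xi+\zeta\le1$ and $\xi^2+\zeta^2=1-\sigma_C$. By Hölder's inequality, the contribution of $C$ to $\Phi$ is multiplied by

$$\xi^{1+\beta}+\zeta^{1+\beta}\le(\xi+\zeta)^{1-\beta}(\xi^2+\zeta^2)^\beta\le(1-\sigma_C)^\beta .$$

Since $\beta\le1$, Jensen's inequality shows that $\Phi$ is multiplied by at most $(1-\sigma)^\beta\le e^{-\beta\theta}=e^{-3L/s}$.

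In a boosting step, $P_CQ_C$ is multiplied by $1+u_C(e^{-2\alpha}-1)+v_C(e^{2\alpha}-1)$. Here $2\alpha<\frac12$, because $\gamma\le\sigma<\theta$. Using Jensen's inequality and $e^t\le1+t+t^2$ for $|t|\le1$, we see that $\Phi$ is multiplied by at most

$$\big(1-2\alpha\gamma+4\alpha^2\theta\big)^{(1+\beta)/2}=\Big(1-\frac{\gamma^2}{4\theta}\Big)^{(1+\beta)/2}\le e^{-\gamma^2/(8\theta)}.$$

Initially $\Phi\le1$, and before the last iteration $\Phi>e^{-3L}$. At that point there have been at most $s-1$ covering steps and fewer than $24\theta L/\gamma^2$ boosting steps. This proves the bounds on the number of steps.

Finally, the errors in cell $C$ make up at most a fraction $Z_C$ of the whole sample, since the exponential loss bounds the error. There are at most $\pi(s)$ cells and $\pi(s)^\beta\le1/\varepsilon$. Hölder's inequality gives

$$\sum_CZ_C\le\big(\pi(s)^\beta\,\Phi\big)^{1/(1+\beta)}\le\varepsilon^{2/(1+\beta)}\le\varepsilon.\qquad\square$$

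For the matching lower bound we use a sparse version of Freund's independent noisy hypotheses [Fre95]. Fix an integer $d\ge3$, let $m\ge\gamma^{-2}$, and put $p=(2m)^{-1/d}$. Assume for now that $p\ge2\gamma$.

The domain has $2m=p^{-d}$ points, with independent uniform labels $y(x)$. For $j=1,\dots,\lceil\gamma^{-3}\rceil$ and every point $x$, independently set

$$g_j(x)=\begin{cases}y(x)&\text{with probability }\frac p2+\gamma,\\-y(x)&\text{with probability }\frac p2-\gamma,\\0&\text{with probability }1-p.\end{cases}$$

The pool contains two hypotheses for each $j$. They are obtained by replacing all zeros of $g_j$ with the *default* value $+1$, or all of them with the default value $-1$.

**Proposition 7.** *The following hold with probability tending to $1$ as $\gamma\to0$, uniformly in $m$. For every distribution on the domain, some hypothesis has edge at least $\gamma$. The pool has cell exponent $d$. Its dual VC dimension is at most $2d$.*

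*Proof.* By Hoeffding's inequality, the average of $y(x)g_j(x)$ over $j$ is at least $\gamma$ at every point, except with probability $\gamma^{-d}e^{-1/(2\gamma)}$. Since $g_j$ is the average of its two hypotheses, the first claim follows.

Let $J$ be a set of $s\ge1$ indices. We count the distinct vectors $(g_j(x))_{j\in J}$. If $s\ge1/p$, there are at most $p^{-d}\le s^d$ of them, so assume $s<1/p$. Call $x$ *crowded* if its vector has more than $d$ nonzero coordinates. The points that are not crowded give at most $(2s+1)^d\le(3s)^d$ vectors.

The number of crowded points is binomial, with mean at most $p^{-d}(sp)^{d+1}=s^{d+1}p$. It reaches $t=(3s)^d$ with probability at most

$$\Big(\frac{es^{d+1}p}t\Big)^t\le\Big(\frac{sp}e\Big)^t\le p^{(2d+1)s}.$$

The last step uses $t\ge(2d+1)s^2$, and $s\ln\frac e{sp}\ge\ln\frac1p$ for $1\le s\le1/p$. Since $\lceil\gamma^{-3}\rceil\le p^{-2d}$, there are at most $p^{-2ds}$ sets $J$. The total failure probability is at most $\sum_{s\ge1}p^s$, which tends to zero because $p\le\gamma^{2/d}$. Outside this event, $\pi(s)\le2(3s)^d\le(4s)^d$.

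Finally, suppose that $2d+1$ hypotheses realize all sign patterns. Their indices are distinct, because the two hypotheses of one index cannot both differ from their defaults at the same point. Exactly $4^d$ patterns differ from the defaults in more than $d$ places, so there are at least $4^d$ crowded points. The probability that this happens for some set of indices is $O(p^{4^d-2d(2d+1)})$, which tends to zero for $d\ge3$. $\square$

A *booster* receives $m$ independent labeled examples and calls the weak learner with distributions on them. It may evaluate the returned hypotheses on the whole domain, use unlimited time, and output any classifier. It knows $d$ and $\gamma$, but not the pool.

Let $T_d(m,\gamma)$ be the least number of calls with which some booster guarantees expected error at most $\frac1{10}$. The guarantee must hold for every pool of cell exponent $d$, every distribution of examples, and every weak learner that always answers from the pool with edge at least $\gamma$.

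**Theorem 8.** *For every integer $d\ge3$ there are positive constants $c_d$, $C_d$ and $\gamma_d$ such that, for $\gamma\le\gamma_d$ and $m\ge\gamma^{-2}$,*

$$c_d\Big(\frac1\gamma+\frac1{\gamma^2m^{1/d}}\Big)\ \le\ T_d(m,\gamma)\ \le\ C_d\Big(\frac1\gamma+\frac1{\gamma^2m^{1/d}}\Big)\ln\frac1\gamma .$$

*The lower bound holds even if the pool also has dual VC dimension at most $2d$ and the weak learner always returns a hypothesis of largest edge.*

*Proof.* We begin with the upper bound. By discarding examples we may assume $m\le\gamma^{-d}$. Run CellBoost with $\varepsilon=\frac1{20}$, $\lambda=\ln m$ and $s=\lfloor(\rho m)^{1/d}/4\rfloor$, where $\rho$ is a small absolute constant. Since $s\le1/\gamma$, Theorem 6 gives a bound $T$ on the number of calls that has the claimed order. Since $\gamma^{-2}\le m$, we also have $T=O(m^{1-1/d}\ln m)$.

It remains to check generalization. If the pool shatters $2^j$ points, then some $j$ hypotheses form $2^j$ cells, so $2^j\le(4j)^d$. The VC dimension $V$ of the pool is therefore bounded in terms of $d$. On any $m$ points, there are at most $(m+1)^{V(s+T)}=e^{o(m)}$ ways to choose the hypotheses in the list and in $F$.

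Given these hypotheses, the final classifier is a homogeneous threshold function of the cell indicators and the hypotheses in $F$. Its dimension is at most $(4s)^d+T\le2\rho m$. By Sauer's lemma, the number $\Pi$ of labelings of $m$ points by possible outputs satisfies

$$\ln\Pi\le o(m)+2\rho m\ln\frac e{2\rho}.$$

The expected largest gap between training error and true error is $O(\sqrt{\ln(2\Pi)/m})$ [VC71]. This is at most $\frac1{20}$ for small $\rho$ and $\gamma$.

For the lower bound, first suppose $p\ge2\gamma$. Use the random pool above with the uniform distribution on its domain. The weak learner returns a hypothesis of largest edge, breaking ties in a fixed order. Its choice depends only on the query and on the values at the sample points.

Fix a point $x$ outside the sample. Condition on the booster's coins and on the labels and values at all other points. Each new index $j$ reveals at most the value $g_j(x)$. Given $y(x)$, these values are independent and identically distributed, even though the indices are chosen adaptively. One value has factor

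$$Z=1-p+\sqrt{p^2-4\gamma^2}\ge1-\frac{4\gamma^2}p .$$

If the booster makes $T\le p/(32\gamma^2)$ calls, then $Z^{2T}\ge\frac34$. By (Z1)–(Z3), it errs at $x$ with probability at least $\frac14$. At least half of the domain lies outside the sample, so its expected error over the random construction is at least $\frac18$. For small $\gamma$, some instance with all the properties of Proposition 7 therefore forces expected error above $\frac1{10}$. Hence $T_d(m,\gamma)>p/(32\gamma^2)$.

Next we show that $T_d(m,\gamma)>b/4$ for $b=\lfloor1/\gamma\rfloor$ and every $m$. Take the uniform distribution on $b$ blocks of $4m$ points each, with independent uniform labels. Let $g_j$ equal the label on block $j$ and zero elsewhere, and form the pool and the weak learner as before. Some hypothesis always has edge at least $1/b\ge\gamma$. Also $\pi(s)\le2s+1$, so the dual VC dimension is at most $2$. After at most $b/4$ calls, at least half of the domain lies outside both the sample and the revealed blocks. The expected error is then at least $\frac14$.

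If $p<2\gamma$, then $p/\gamma^2<2/\gamma$. So the two estimates together give the lower bound in all cases. $\square$

**Corollary 9.** *Fix $d^*\ge6$. Suppose a booster reaches expected error $\frac1{10}$ with $\gamma^{-1-o(1)}$ calls on all pools of dual VC dimension at most $d^*$. Then it needs at least $\gamma^{-\lfloor d^*/2\rfloor+o(1)}$ examples as $\gamma\to0$.*

*Proof.* Apply the lower bound of Theorem 8 with $d=\lfloor d^*/2\rfloor$. A booster that uses fewer than $\gamma^{-2}$ examples may be given $\lceil\gamma^{-2}\rceil$ of them, and then the bound already exceeds $\gamma^{-1-o(1)}$. $\square$

**Conclusion:** An arbitrary final hypothesis lets covering fit the sample with few weak hypotheses, but making this saving generalize costs time or examples. Three questions remain open:

- Can Theorem 5 be based on NP-hardness, with a constant that does not depend on the exponent of the running time?
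- Is the logarithmic factor in Theorem 8 needed?
- Where between $\lfloor d^*/2\rfloor$ and $d^*$ does the true exponent in Corollary 9 lie?
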